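# Tight Bounds for Compressing Directed Hypergraphs to Near-Quadratic Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximating all cuts of an $n$-vertex directed graph takes $\Omega(n^2)$ bits, whatever the approximation factor. For directed hypergraphs, high accuracy takes $n^{3-o(1)}$ bits. We determine how well a directed hypergraph can be approximated in $n^{2+o(1)}$ space, essentially the space of a graph. The optimal factor is $n^{1/2\pm o(1)}$, both for cuts and for the spectral energy.

For the upper bound, we give a randomized polynomial-time algorithm for weighted directed hypergraphs with hyperarcs of size at most $r$. For every $\alpha\ge2$, it outputs a directed hypergraph, not necessarily a subgraph, that approximates the energy within factor $\alpha$ and has total size $\widetilde O(n^2(1+\min\{r/\alpha,\,n/\alpha^2\}))$.

For the lower bound, we show that for every $\eta>0$ there is $\delta>0$ such that approximating all cuts within $n^{1/2-\eta}$ requires $n^{2+\delta}$ bits, if hyperarc sizes are unrestricted. The proof uses a new two-sided construction of Ruzsa–Szemerédi type.

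Finally, we show that the term $n^2r/\alpha$ is optimal up to $r^{o(1)}\operatorname{polylog} n$ factors when $r=n^{o(1)}$ or $\alpha=r^{o(1)}$. In the same regimes, the corresponding bound for undirected hypergraphs is $nr/\alpha$.

## 1 Introduction

A sparsifier is meant to be stored, sent, or processed in place of its input. Hypergraph sparsifiers are usually measured by their number of hyperedges, which is now known up to logarithmic factors for constant error. But one hyperedge may contain a constant fraction of the vertices, so these sparsifiers can be $n$ times larger than their counterparts for graphs. We study how much accuracy must be given up to remove this overhead.

**Undirected hypergraphs.** The energy of $x\in\mathbb R^V$ in a weighted hypergraph is $\sum_e w_e\max_{u,v\in e}(x_u-x_v)^2$. It can be preserved within any constant factor greater than one by $\widetilde O(n)$ hyperedges [Lee23, JLS23], where $\widetilde O$ hides powers of $\log n$. If hyperedges have size at most $r$, the total size is $\widetilde O(nr)$.

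Kapralov, Krauthgamer, Tardos and Yoshida [KKTY21] asked whether some other data structure avoids the factor $r$. Using Ruzsa–Szemerédi graphs, they showed that none does when the error is a small constant and $r=n^{O(1/\log\log n)}$.

**Directed hypergraphs.** A hyperarc $e$ has a tail $t(e)$ and a head $h(e)$, which are disjoint nonempty vertex sets. Its size is $|t(e)|+|h(e)|$. The *rank* of $G=(V,E,w)$ is the largest size of a hyperarc, and its *total size* is the sum of these sizes. The energy is
$$Q_G(x)=\sum_{e\in E}w_e\max_{u\in t(e),\,v\in h(e)}(x_u-x_v)_+^2,$$
and $Q_G(1_S)$ is the value of the directed cut $S$.

For constant error, $\widetilde O(n^2)$ hyperarcs suffice [OST23], so the total size is $\widetilde O(n^2r)$, which may be cubic. Quadratic size is a floor, because the cuts of value zero identify every subgraph of a one-way complete bipartite graph. This leads to the following question.

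> How well can a directed hypergraph be approximated by an object of size $n^{2+o(1)}$?

### 1.1 Results

An *$\alpha$-sparsifier* of $G$ is a weighted directed hypergraph $\widetilde G$ on the same vertices such that
$$Q_G(x)\le Q_{\widetilde G}(x)\le\alpha\, Q_G(x)\qquad\text{for all }x\in\mathbb R^V .$$
It need not be a subgraph of $G$.

An *$\alpha$-cut sketch* is an arbitrary encoding of $G$ from which a number in $[Q_G(1_S),\alpha Q_G(1_S)]$ can be decoded for every $S$. Whenever we count bits, the inputs are unweighted and have at most $n^3$ hyperarcs, with parallel hyperarcs allowed. Undirected cut sketches are defined in the same way.

**Sparsifiers of small total size.**

**Theorem 1.1.** *Given a weighted directed hypergraph of rank $r$ on $n$ vertices and $\alpha\ge2$, one can compute in polynomial time, with probability $1-o(1)$, an $\alpha$-sparsifier of total size*
$$\widetilde O\Big(n^2\Big(1+\min\Big\{\frac r\alpha,\ \frac n{\alpha^2}\Big\}\Big)\Big).$$

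In particular, total size $\widetilde O(n^2)$ suffices for the factor $\min\{r,\sqrt n\}$. The usual replacement of each hyperarc by a bipartite clique loses up to $r^2/4$. The best rank-independent factor we know of for this space is $\widetilde O(n)$. It follows by treating the cut function as a coverage function of ordered pairs and applying [GHIM09]. Theorem 1.1 improves both factors quadratically.

**A matching lower bound.**

**Theorem 1.2.** *For every $\eta\in(0,1/2)$ there is $\delta>0$ such that, for all large $n$, every $n^{1/2-\eta}$-cut sketch for $n$-vertex directed hypergraphs of unrestricted rank uses at least $n^{2+\delta}$ bits.*

Sparsifiers yield sketches (Observation 2.2). Hence **the best factor achievable with size $n^{2+o(1)}$ is $n^{1/2\pm o(1)}$**. The answer is the same for cuts and for energies, and for sparsifiers and arbitrary data structures.

**Dependence on the rank.**

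**Theorem 1.3.** *For every $\eta\in(0,1)$ there is $\delta>0$ with the following property. Let $1/\delta\le r\le n$ and $1\le\alpha\le r^{1-\eta}$, and suppose that $r\le n^\delta$ or $\alpha\le r^\delta$. Then $\alpha$-cut sketches for hypergraphs of rank at most $r$ require $\Omega(n^2r^{1-\eta}/\alpha)$ bits in the directed case, and $\Omega(nr^{1-\eta}/\alpha)$ bits in the undirected case.*

The directed bound nearly matches Theorem 1.1, and the undirected bound nearly matches Observation 2.3. For $r=n^{o(1)}$, this answers the compression question of [KKTY21] at every factor $\alpha\ge2$, up to $r^{o(1)}\operatorname{polylog}n$.

| factor | total size or bits | reference |
|---|---|---|
| $2$ | $\widetilde O(n^2r)$ | [OST23] |
| $r^2/4$ | $\widetilde O(n^2)$ | bipartite cliques |
| $\widetilde O(n)$ | $\widetilde O(n^2)$ | [GHIM09], implicitly |
| $\min\{r,\sqrt n\}$ | $\widetilde O(n^2)$ | Theorem 1.1 |
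| $1+2^{-O(\sqrt{\log n})}$ | at least $n^{3-o(1)}$ | [KPS24] |
| $n^{o(1)}$ | at least $n^{3-o(1)}$ | Theorem 1.3 |
| $n^{1/2-\eta}$ | at least $n^{2+\delta(\eta)}$ | Theorem 1.2 |

*Table 1: Directed hypergraphs. The lower bounds shown are for unrestricted rank.*

### 1.2 Related Work

The directed sparsifier of [KKTY21] samples hyperarcs according to their *overlap*. Our levels play a similar role, but they are assigned separately to each vertex of a hyperarc. For a fixed vertex, they come from the classical dense decomposition of a coverage function [Fuj80], which also underlies the matching skeleton of [GKK12].

For error $1+\epsilon$, lower bounds for directed hypergraphs were proved by Kenneth and Krauthgamer [KK24] and by Khanna, Putterman and Sudan [KPS24]. Coverage functions need $\Omega(n^2)$ bits at small constant error [LMTU16, CGK+26]. These results do not address large factors.

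The closest work for large factors concerns load balancing. Assadi, Bernstein, Langley, Lau and Wang [ABL+25] introduced *matching contractors* and proved an $n^{1/4-o(1)}$ lower bound on the factor achievable in near-linear space. Copying their construction once per head vertex gives only the exponent $1/4$ here. Better contractors cannot give $1/2$ in this way, since load balancing admits the factor $n^{1/3}$ [KR13], and even $O(n^{1/3-\epsilon_0})$ [HMT26].

The convexity argument in Theorem 1.2 descends from Behrend [Beh46], in the form developed by Fox and Loh [FL12] and by Alon, Moitra and Sudakov [AMS12]. Indexing a construction by codewords is an idea from [AMS12, ABL+25]. Theorem 1.3 uses the graphs of [AMS12] and an unbalanced version of the construction of [ABL+25].

### 1.3 Discussion

For unrestricted rank, the curve $n^3/\alpha^2$ is tight at both ends, up to $n^{o(1)}$ factors. We do not know whether it is tight for $\alpha=n^c$ with $0<c<1/2$. We also do not determine the best factor for undirected hypergraphs of unrestricted rank in near-linear space.

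## 2 Preliminaries

Logarithms are to base two, except for $\ln$. Weights are positive, and a maximum over the empty set is zero.

### 2.1 Two-Set Cuts

For any $A,B\subseteq V$, let
$$f_G(A,B)=w\big(\{e: t(e)\cap A\neq\emptyset,\ h(e)\cap B\ne\emptyset\}\big).$$
Then
$$Q_G(x)=2\iint_{b<a}f_G\big(\{u:x_u>a\},\{v:x_v<b\}\big)\,da\,db. \tag{1}$$
Indeed, $e$ is counted exactly on the triangle $\min_{h(e)}x<b<a<\max_{t(e)}x$. So it suffices to approximate $f_G$.

For a nonnegative matrix $p$ with zero diagonal, put
$$\mathrm{In}_p(A,B)=\sum_{v\in B}\max_{u\in A}p(u,v),\qquad \mathrm{Out}_p(A,B)=\sum_{u\in A}\max_{v\in B}p(u,v).$$

**Observation 2.1.** *There is a directed hypergraph $H$ of total size at most $2n^2$ with $\mathrm{In}_p\le f_H\le4\,\mathrm{In}_p$. The same holds for $\mathrm{Out}_p$.*

*Proof.* Round the positive entries of $p$ up to powers of two. For each $v$ and each positive value $\rho$ in its column, add a hyperarc of weight $\rho$ from $\{u:p(u,v)=\rho\}$ to $\{v\}$. A sum of distinct powers of two is at most twice its largest term. ∎

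### 2.2 Sparsifiers and Sketches

We use two known theorems. For fixed $\epsilon>0$, randomized polynomial-time algorithms preserve the energy within $1\pm\epsilon$, with high probability, by a reweighted subgraph with $O(n^2\log^3n)$ hyperarcs in the directed case [OST23], and $O(n\log^2n)$ hyperedges in the undirected case [Lee23, JLS23].

**Observation 2.2.** *For unweighted inputs with at most $n^3$ hyperarcs and $\alpha\le n$, an $\alpha$-sparsifier of total size $s$ gives a $2\alpha$-cut sketch with $O(s\log(ns))$ bits.*

*Proof.* Every hyperarc is cut by its own tail, so its weight is at most $\alpha n^3$. Round all weights up to multiples of $1/s$. Cuts of value zero remain zero. Every other cut has value at least one and grows by at most one. ∎

**Observation 2.3.** *For $\alpha\ge2$, every undirected hypergraph of rank $r$ has an undirected $\alpha$-sparsifier of total size $\widetilde O(n(1+r/\alpha))$.*

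*Proof.* For $\alpha<4$, apply the undirected theorem. Otherwise let $k=\lfloor\alpha/4\rfloor$. Cover each hyperedge by at most $k$ subsets of size $O(1+r/k)$ that share a vertex. This multiplies the energy by a factor between $1/2$ and $k$. Then sparsify with $\epsilon=1/3$ and rescale. ∎

## 3 Technical Overview

### 3.1 Sparsification

Call a set of hyperarcs $\lambda$-dense if each of its head vertices can be given its own $\lambda$ units of incident weight. The key fact is that a union of $\lambda$-dense sets is $\lambda$-dense. We can therefore decompose the hyperarcs leaving each vertex separately, and combine the decompositions for any query set $A$. Doing this in both directions produces $2n^2$ numbers, which certify a lower estimate $\Lambda$ of $f_G(A,B)$ for all $A,B$.

The decompositions also split $G$ into pieces, each with a tail level $\lambda$ and a head level $\mu$. Let $\kappa\ge1$ be the ratio between the two levels. Dropping the piece causes error $O(n\Lambda/\kappa)$. Sampling it down to near-quadratic size causes error $O(\kappa\Lambda)$. One of these errors is $O(\sqrt n\,\Lambda)$.

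### 3.2 Lower Bounds

Vertices are integer vectors, and a bit is indexed by a pair $(u,v)$ and one of $n^\delta$ types $\sigma$. A hyperarc collects the pairs with a given value of $v-X_\sigma u$. A query collects those with a given value of $v-Y_\sigma u$.

We choose the matrices so that $X_\sigma-Y_\sigma$ is invertible, whereas $X_\sigma-Y_\tau$ has about half the full rank for $\sigma\ne\tau$. A query then shares pairs with about $n$ hyperarcs of its own type, but with only about $\sqrt n$ hyperarcs of each other type.

The difficulty is that a query can cut a hyperarc without sharing a pair with it. It only needs to share some tail vertex and some, possibly unrelated, head vertex. We control these accidental cuts by keeping only pairs whose norms and inner products are typical. The matrices come from a hypercube, and their structure ensures that the remaining accidental cuts hardly increase the count of $\sqrt n$.

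## 4 Spectral Sparsification of Directed Hypergraphs

This section proves Theorem 1.1. We write $f=f_G$.

### 4.1 Preliminaries

For $F\subseteq E$, let $h(F)=\bigcup_{e\in F}h(e)$ and $F\langle B\rangle=\{e\in F:h(e)\cap B\ne\emptyset\}$.

**Definition 4.1.** A set $F$ is *$\lambda$-dense* if $w(F\langle B\rangle)\ge\lambda|B|$ for every $B\subseteq h(F)$.

**Lemma 4.2.** *The union of two $\lambda$-dense sets is $\lambda$-dense.*

*Proof.* Let $B\subseteq h(F_1\cup F_2)$. Put $B_1=B\cap h(F_1)$ and $B_2=B\setminus B_1\subseteq h(F_2)$. A hyperarc of $F_2\langle B_2\rangle$ has a head vertex outside $h(F_1)$, so it is not in $F_1$. Thus $F_1\langle B_1\rangle$ and $F_2\langle B_2\rangle$ are disjoint, and together they weigh at least $\lambda|B|$. ∎

From now on, $\lambda$ and $\mu$ range over integer powers of two. Let $F_u^\lambda$ be the largest $\lambda$-dense subset of $\{e:u\in t(e)\}$. It is the whole set for small $\lambda$, shrinks as $\lambda$ grows, and is eventually empty.

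For $u\in t(e)$, define the *tail level* $\lambda(e,u)=\max\{\lambda:e\in F_u^\lambda\}$. Also put
$$c(u,v)=\max\{\lambda(e,u):u\in t(e),\ v\in h(e)\}.$$
Exchanging tails and heads defines the *head level* $\mu(e,v)$ for $v\in h(e)$, and
$$c'(u,v)=\max\{\mu(e,v):u\in t(e),\ v\in h(e)\}.$$

**Lemma 4.3.** *The levels can be computed in polynomial time. For all $u$ and $\lambda$,*
$$w(\{e:\lambda(e,u)=\lambda\})\le2\lambda\,|\{v:c(u,v)=\lambda\}|. \tag{2}$$
*Consequently, at most $n^2$ tail levels occur, and*
$$\sum_{e}\sum_{u\in t(e)}\frac{w_e}{\lambda(e,u)}\le2n^2.$$
*The symmetric statements hold for head levels.*

*Proof.* Write $F^*=F_u^{2\lambda}$. Start with $F=F_u^\lambda$. We shrink $F$ while maintaining $F\supseteq F^*$.

As long as $F$ is not $2\lambda$-dense, let $B\subseteq h(F)$ be an inclusion-minimal minimizer of $w(F\langle B\rangle)-2\lambda|B|$. The minimum is negative. The function is submodular, so $B$ can be found in polynomial time.

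Put $B_1=B\cap h(F^*)$. As in Lemma 4.2,
$$w(F\langle B\rangle)\ge2\lambda|B_1|+w(F\langle B\setminus B_1\rangle).$$
Hence $B\setminus B_1$ is also a minimizer, and so $B_1=\emptyset$.

Delete $F\langle B\rangle$ from $F$. This preserves $F^*$, removes weight less than $2\lambda|B|$, and removes $B$ from $h(F)$. The process ends with $F=F^*$. The sets $B$ are disjoint subsets of $h(F_u^\lambda)\setminus h(F^*)=\{v:c(u,v)=\lambda\}$, which proves (2).

Both consequences follow from (2). All levels lie in $[\min_e w_e/(2n),\,w(E)]$, so only polynomially many values of $\lambda$ need to be processed. ∎

**Lemma 4.4.** $\mathrm{In}_c\le f$ *and* $\mathrm{Out}_{c'}\le f$.

*Proof.* Fix $A,B$. By Lemma 4.2, the set $F^\lambda=\bigcup_{u\in A}F_u^\lambda$ is $\lambda$-dense. Let
$$B_\lambda=\{v\in B:\max_{u\in A}c(u,v)=\lambda\}=B\cap\big(h(F^\lambda)\setminus h(F^{2\lambda})\big).$$
The set $F^\lambda\langle B_\lambda\rangle$ weighs at least $\lambda|B_\lambda|$ and lies in $F^\lambda\setminus F^{2\lambda}$. These sets are therefore disjoint for different $\lambda$, and $f(A,B)$ counts all of them. The second inequality is symmetric. ∎

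Put $\Lambda=\mathrm{In}_c+\mathrm{Out}_{c'}$, so that $\Lambda\le2f$.

Also put $k(u,v)=f(\{u\},\{v\})$ and $K=\mathrm{In}_k+\mathrm{Out}_k$. Lemma 4.4, applied to singletons, gives $k\ge\max\{c,c'\}$. Moreover,
$$K(A,B)\le\sum_{v\in B}f(A,\{v\})+\sum_{u\in A}f(\{u\},B)\le r f(A,B).$$

### 4.2 Construction

The *piece* $G_{\lambda,\mu}$ is obtained by keeping, in each hyperarc, only the tail vertices of level $\lambda$ and the head vertices of level $\mu$. Hyperarcs with an empty side are dropped, and weights are unchanged.

Write $f_{\lambda,\mu}$ for the two-set cut function of the piece, and call $\kappa=\max\{\lambda/\mu,\mu/\lambda\}$ its *skew*. Then
$$f_{\lambda,\mu}\le f\le\sum_{\lambda',\mu'}f_{\lambda',\mu'}. \tag{3}$$

The construction has a parameter $\beta\ge1$ and two settings.

| setting | range | skew limit $\kappa_0$ | error rate $\gamma$ | padding $\Pi$ |
|---|---|---|---|---|
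| I | $\beta\le\sqrt n$ | $n/\beta$ | $\beta^2/n$ | $\beta\Lambda$ |
| II | $\beta\le r$ | $n$ | $\beta/r$ | $\Lambda+\gamma K$ |

In both settings, $\kappa_0\le n$, $\gamma\le1$ and $\Lambda\le\Pi\le3\beta f$.

1. In each piece of skew at most $\kappa_0$, keep every hyperarc $e$ independently with probability
$$p_e=\min\Big\{1,\ \frac{60\,w_e\ln n}{\gamma\max\{\lambda,\mu\}}\Big\}$$
and give it weight $w_e/p_e$. Let $\widetilde f_{\lambda,\mu}$ be the resulting two-set cut function. For all other pieces, put $\widetilde f_{\lambda,\mu}=0$.
2. By Observation 2.1, build $H$ of total size $O(n^2)$ with $\Pi\le f_H\le4\Pi$.
3. Output the weighted union $\widetilde G$ with
$$f_{\widetilde G}=2\sum_{\lambda,\mu}\widetilde f_{\lambda,\mu}+C\log^2n\cdot f_H,$$
where $C$ is a large absolute constant.

**Lemma 4.5.** *The expected total size of $\widetilde G$ is $O(n^2\log^2n/\gamma)$.*

*Proof.* A tail incidence $(e,u)$ belongs to at most $2\log n+1$ sampled pieces. In each of them, it is kept with probability at most $60w_e\ln n/(\gamma\lambda(e,u))$. Sum these bounds using Lemma 4.3, and treat head incidences in the same way. ∎

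### 4.3 Correctness

For a query $(A,B)$ and a piece, define the *active* vertices
$$A'=\{u\in A:f_{\lambda,\mu}(\{u\},B)>0\},\qquad B'=\{v\in B:f_{\lambda,\mu}(A,\{v\})>0\}.$$
Let $z_{\lambda,\mu}=\gamma\max\{\lambda,\mu\}(|A'|+|B'|)$. Functions without arguments are evaluated at $(A,B)$. The following claims are proved in Section 4.4.

**Claim 4.6.** *For every query and every piece:*

1. *$f_{\lambda,\mu}=0$ if $\max\{\lambda,\mu\}>\Lambda$;*
2. *$f_{\lambda,\mu}\le2n^2\min\{\lambda,\mu\}$;*
3. *$f_{\lambda,\mu}\le2\Pi$ if the skew exceeds $\kappa_0$, and $z_{\lambda,\mu}\le\Pi$ otherwise.*

**Claim 4.7.** *With probability $1-O(1/n)$, all queries and all pieces of skew at most $\kappa_0$ satisfy*
$$|\widetilde f_{\lambda,\mu}-f_{\lambda,\mu}|\le\tfrac12f_{\lambda,\mu}+z_{\lambda,\mu}.$$

**Lemma 4.8.** *On the event of Claim 4.7, $f\le f_{\widetilde G}\le O(\beta\log^2n)f$.*

*Proof.* Fix a query. By Claim 4.6(1), only pieces with $\lambda,\mu\le\Lambda$ contribute. If $\Lambda=0$, then $f=f_{\widetilde G}=0$, so assume $\Lambda>0$.

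Call a piece with $\lambda,\mu\le\Lambda$ *major* if $\lambda,\mu\ge\Lambda/n^2$, and *minor* otherwise. There are $O(\log^2n)$ major pieces. At most $2\log(\Lambda/\rho)+1$ minor pieces have $\min\{\lambda,\mu\}=\rho$. Summing over powers of two $\rho<\Lambda/n^2$ gives
$$\sum_{\text{minor}}n^2\min\{\lambda,\mu\}=O(\Lambda\log n). \tag{4}$$

For the lower bound, the two claims give $f_{\lambda,\mu}\le2\widetilde f_{\lambda,\mu}+2\Pi$ for every piece, sampled or not. Use this for the major pieces. For the minor ones, use Claim 4.6(2) and (4). By (3),
$$f\le2\sum_{\lambda,\mu}\widetilde f_{\lambda,\mu}+O(\log^2n)\,\Pi\le f_{\widetilde G}.$$

For the upper bound, every major piece has $\widetilde f_{\lambda,\mu}\le\frac32f+\Pi=O(\beta f)$. A sampled minor piece has skew at most $n$, so $z_{\lambda,\mu}\le2n^2\min\{\lambda,\mu\}$. It follows that $\widetilde f_{\lambda,\mu}\le5n^2\min\{\lambda,\mu\}$, and by (4) the minor pieces contribute $O(f\log n)$ in total. Finally, $f_H\le12\beta f$. ∎

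*Proof of Theorem 1.1.* Let $C'$ be the constant hidden in Lemma 4.8. If $\alpha<C'\log^2n$, use the sparsifier of [OST23] with $\epsilon=1/3$, rescaled. Its total size is $\widetilde O(n^2r)$, which is within the claimed bound.

Otherwise take $\beta=\alpha/(C'\log^2n)$, capped at $\sqrt n$ in setting I and at $r$ in setting II. Use the setting with the larger $\gamma$. Then
$$1/\gamma=\widetilde O\big(1+\min\{r/\alpha,\,n/\alpha^2\}\big).$$
By Lemma 4.8 and (1), the output is an $\alpha$-sparsifier with probability $1-O(1/n)$. By Lemma 4.5 and Markov's inequality, its total size is $O(n^2\log^3n/\gamma)$ with probability $1-o(1)$. ∎

### 4.4 Proofs of Claims 4.6 and 4.7

*Proof of Claim 4.6.* Every active vertex belongs to a pair $(u,v)\in A\times B$ joined by a hyperarc of the piece. For this pair, $c(u,v)\ge\lambda$ and $c'(u,v)\ge\mu$, and hence $k(u,v)\ge\max\{\lambda,\mu\}$. Therefore
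$$\lambda|B'|+\mu|A'|\le\Lambda,\qquad \max\{\lambda,\mu\}(|A'|+|B'|)\le K. \tag{5}$$
If $f_{\lambda,\mu}>0$, both active sets are nonempty. So (5) proves part 1.

By (2) and its counterpart for heads,
$$f_{\lambda,\mu}\le2n\min\{\lambda|A'|,\ \mu|B'|\}.$$
This proves part 2. Together with (5), it also gives $f_{\lambda,\mu}\le2n\Lambda/\kappa$. In both settings, this is at most $2\Pi$ when $\kappa>\kappa_0$.

Finally, (5) gives $z_{\lambda,\mu}\le\gamma\min\{\kappa\Lambda,K\}$. For $\kappa\le\kappa_0$, the first term yields $z_{\lambda,\mu}\le\Pi$ in setting I, and the second does so in setting II. ∎

*Proof of Claim 4.7.* Replacing $(A,B)$ by $(A',B')$ changes neither $f_{\lambda,\mu}$ nor $\widetilde f_{\lambda,\mu}$. It therefore suffices to prove the inequality for all pairs of nonempty sets $A',B'$, with additive error $\gamma\max\{\lambda,\mu\}s$, where $s=|A'|+|B'|$.

Hyperarcs with $p_e=1$ cause no error. Each other summand is at most $\gamma\max\{\lambda,\mu\}/(60\ln n)$. By Theorem A.1, a fixed piece and pair of sets fail with probability at most $2n^{-10s}$.

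There are at most $n^4$ nonempty pieces, and at most $(2n)^s$ pairs of sets for each $s\ge2$. A union bound finishes the proof. ∎

## 5 Lower Bounds

### 5.1 String Compression

As in [KKTY21], we store a string in the incidences of a hypergraph and read it through cuts. Since our factor is large, the unwanted hyperarcs must contribute far less than the signal.

**Definition 5.1.** A *probing system* consists of disjoint vertex sets $U,U'$, a set $I$ of *items*, and two partitions $\mathcal E,\mathcal G$ of $I$. Each item $i$ has endpoints $u_i\in U$ and $v_i\in U'$. For $p\subseteq I$, write $t(p)=\{u_i:i\in p\}$ and $h(p)=\{v_i:i\in p\}$. We require:

> (∗) If $e\in\mathcal E$ and $g\in\mathcal G$ share an item, then only one pair $(i,j)\in e\times g$ has $u_i=u_j$.

Classes $e\in\mathcal E$ and $g\in\mathcal G$ *collide* if $t(e)\cap t(g)\neq\emptyset$ and $h(e)\cap h(g)\ne\emptyset$. The *noise* $\nu$ is the number of colliding pairs that share no item.

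**Lemma 5.2.** *Consider a probing system on at most $n$ vertices with $|I|\le n^3$, with $\alpha\nu\le|I|/10$, and with $|t(e)|+|h(e)|\le r$ for all $e\in\mathcal E$. Then every $\alpha$-cut sketch for directed hypergraphs of rank at most $r$ uses at least $|I|/4$ bits. If $|U'|=1$, this also holds for undirected hypergraphs.*

*Proof.* For $Z\subseteq I$, let $G_Z$ have a hyperarc from $t(e\cap Z)$ to $h(e)$ for every $e\in\mathcal E$ that meets $Z$. For $W\subseteq I$, put
$$\Phi_Z(W)=\sum_{g\in\mathcal G}f_{G_Z}\big(t(g\cap W),\,h(g)\big).$$
Each summand is the value of the directed cut $t(g\cap W)\cup(U'\setminus h(g))$. When $|U'|=1$, it is also the value of that cut with directions ignored.

Only colliding pairs $(e,g)$ contribute to $\Phi_Z(W)$. By (∗), the pairs that share an item are in bijection with $I$, and the pair of item $i$ contributes exactly when $i\in Z\cap W$. Hence
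$$|Z\cap W|\le\Phi_Z(W)\le|Z\cap W|+\nu .$$

Suppose that $G_Z$ and $G_{Z'}$ have the same sketch. With $W=I\setminus Z'$,
$$|Z\setminus Z'|\le\Phi_Z(W)\le\alpha\,\Phi_{Z'}(W)\le\alpha\nu\le|I|/10.$$
By symmetry, $|Z\triangle Z'|\le|I|/5$. A Hamming ball of this radius has at most $2^{3|I|/4}$ elements, so at least $2^{|I|/4}$ distinct sketches occur. ∎

### 5.2 Construction

Fix $\eta$. Choose an integer $d\ge3/\eta$ and an odd integer $q$ with $q^{\eta/3}\ge512$. Let $N$ be large and put $M=N2^d$.

Coordinates are pairs $(k,b)\in[N]\times\{0,1\}^d$, and we call $k$ the *block* of the coordinate. Let $\Omega$ be the set of vectors in $\mathbb Z^M$ whose entries have absolute value at most $(q-1)/2$. The sets $U$ and $U'$ are disjoint copies of $\Omega$.

**Types.** Let $D=\lfloor2^{\zeta M}\rfloor$, where $\zeta=\zeta(d,q)\in(0,1)$ is sufficiently small. Choose $D$ words in $[d]^N$, called *types*, any two of which agree in at most $2N/d$ positions. Random words work, since by Theorem A.2 a given pair fails with probability at most $2e^{-2N/d^2}$.

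**Matrices.** Write $b^{\oplus i}$ for $b$ with bit $i$ flipped. For a type $\sigma$, define
$$(X_\sigma u)_{(k,b)}=b_{\sigma_k}\cdot u_{(k,\,b^{\oplus\sigma_k})},\qquad (Y_\sigma u)_{(k,b)}=(1-b_{\sigma_k})\cdot u_{(k,\,b^{\oplus\sigma_k})}.$$
Then $X_\sigma-Y_\sigma$ is a signed permutation matrix.

For types $\sigma,\tau$, possibly equal, define four sets of coordinates:

- $J_X$ consists of the rows that are nonzero in $X_\sigma$ and zero in $Y_\tau$;
- $J_Y$ consists of the rows that are zero in $X_\sigma$ and nonzero in $Y_\tau$;
- $J_{XY}$ consists of the rows that are nonzero in both;
- $R$ consists of the coordinates of $u$ on which $(X_\sigma u)|_{J_X}$ or $(Y_\tau u)|_{J_Y}$ depends.

**Typical pairs.** Let $s$ be the mean square of a uniformly random entry. Call $(u,v)\in\Omega^2$ *typical* if, for all $\sigma,\tau$ and for both $(T,J)=(X_\sigma,J_X)$ and $(T,J)=(Y_\tau,J_Y)$,
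$$\Big|\,\|(Tu)|_J\|^2-s|J|\,\Big|\le\frac M{12},\qquad \big|\langle(Tu)|_J,\,v|_J\rangle\big|\le\frac M{12}. \tag{6}$$
For uniform $(u,v)$, each expression is a centered sum of at most $M$ independent terms with range at most $q^2/2$. By Theorem A.2, the fraction of atypical pairs is at most $8D^2e^{-M/(18q^4)}$. For small $\zeta$ and large $N$, this is at most $1/2$.

**Colors.** An integer vector with $\|\xi\|^2\le M$ also has $\|\xi\|_1\le M$. Hence there are at most $2^M\binom{2M}M\le8^M$ such vectors. Greedily choose a coloring $\chi$ of $\Omega$ with at most $8^M$ colors, in which distinct vectors at distance at most $\sqrt M$ receive different colors.

**The system.** The items are the triples $(\sigma,u,v)$ with $(u,v)$ typical, and their endpoints are $u$ and $v$. Partition the items

- into $\mathcal E$ by the value of $(\sigma,\ v-X_\sigma u,\ \chi(v))$, and
- into $\mathcal G$ by the value of $(\sigma,\ v-Y_\sigma u,\ \chi(v))$.

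We call these three components the type, offset and color of a class. Each coordinate of an offset takes fewer than $2q$ values.

### 5.3 Correctness

The analysis rests on two claims, proved in Section 5.4.

**Claim 5.3.** *If $\sigma=\tau$, then $J_{XY}=\emptyset$. Otherwise, $|J_{XY}|+|R|\le(1/2+1/d)M$.*

**Claim 5.4.** *Suppose that $e\in\mathcal E$ and $g\in\mathcal G$ collide, with $(\sigma,u,v_1)\in e$ and $(\tau,u,v_2)\in g$. Then the restriction of $v_1-v_2$ to the complement of $J_{XY}$ has squared norm at most $M$.*

**Lemma 5.5.** *The construction satisfies (∗), and*
$$|I|\ge\tfrac12Dq^{2M},\qquad \nu\le D^2\,256^M\,q^{(3/2+1/d)M}.$$

*Proof.* The bound on $|I|$ holds because at least half of all pairs are typical.

Let $e$ and $g$ collide, with types $\sigma,\tau$ and offsets $x,y$. Their heads meet, so they have the same color. Take any items $(\sigma,u,v_1)\in e$ and $(\tau,u,v_2)\in g$ with a common first endpoint. Then
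$$x=y+(Y_\tau-X_\sigma)u+(v_1-v_2). \tag{7}$$

Suppose that $\sigma=\tau$. The claims give $\|v_1-v_2\|^2\le M$. Since $\chi(v_1)=\chi(v_2)$, we get $v_1=v_2$, so the two items coincide. Equation (7) then determines $u$, because $X_\sigma-Y_\sigma$ is invertible. Classes of different types share no item, so this proves (∗). It also shows that classes of the same type create no noise.

Now fix $g$ and a type $\sigma\ne\tau$. We count the possible offsets $x$. Outside $J_{XY}$, the vector $(Y_\tau-X_\sigma)u$ depends only on $u|_R$, and by Claim 5.4 the vector $v_1-v_2$ takes at most $8^M$ values. On $J_{XY}$, we allow $x$ to be arbitrary. By (7) and Claim 5.3, the number of offsets is at most
$$q^{|R|}\cdot8^M\cdot(2q)^{|J_{XY}|}\le16^Mq^{(1/2+1/d)M}.$$
There are at most $D(2q)^M8^M$ choices of $g$, and at most $D$ choices of $\sigma$. Multiplying gives the bound on $\nu$. ∎

*Proof of Theorem 1.2.* Given a large $n$, choose the largest $N$ with $2q^M\le n$. Then $q^M=\Omega_\eta(n)$ and $|I|\le n^3$. By Lemma 5.5 and $D\le2^M$,
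$$\frac{|I|}{10\nu}\ge\frac{q^{(1/2-1/d)M}}{20\cdot512^M}\ge\frac{q^{(1/2-2\eta/3)M}}{20}\ge n^{1/2-\eta}.$$
By Lemma 5.2, every $n^{1/2-\eta}$-cut sketch uses at least $Dq^{2M}/8$ bits. For large $n$, this is at least $n^{2+\delta}$ with $\delta=\zeta/(2\log q)$. ∎

### 5.4 Proofs of Claims 5.3 and 5.4

*Proof of Claim 5.3.* Fix a block $k$, and put $i=\sigma_k$ and $j=\tau_k$. Row $b$ is nonzero in $X_\sigma$ exactly when $b_i=1$. It is nonzero in $Y_\tau$ exactly when $b_j=0$.

If $i=j$, the block contributes nothing to $J_{XY}$, and $2^d$ coordinates to $R$.

If $i\ne j$, the block has the following form.

| rows | $(b_i,b_j)$ | coordinate $a$ of $u$ that is read | $(a_i,a_j)$ |
|---|---|---|---|
| $J_X$ | $(1,1)$ | $b^{\oplus i}$ | $(0,1)$ |
| $J_Y$ | $(0,0)$ | $b^{\oplus j}$ | $(0,1)$ |

The rows of $J_X$ and $J_Y$ thus read the same quarter of the block. The set $J_{XY}$ is the quarter with $(b_i,b_j)=(1,0)$. So the block contributes $2^{d-1}$ to $|J_{XY}|+|R|$.

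For $\sigma\ne\tau$, at most $2N/d$ blocks have $i=j$. Summing over the blocks proves the claim. ∎

*Proof of Claim 5.4.* Let $x,y$ be the offsets of $e,g$, and put $\xi=v_1-v_2$. Since the heads meet, there are items $(\sigma,u_1,v)\in e$ and $(\tau,u_2,v)\in g$ with the same $v$. Thus
$$v_1=x+X_\sigma u,\qquad v_2=y+Y_\tau u,\qquad v=x+X_\sigma u_1=y+Y_\tau u_2 .$$

On rows where both matrices vanish, $v_1=x=v=y=v_2$. So $\xi=0$ there.

On $J_X$ the matrix $Y_\tau$ vanishes, so $v_2=y=v$. Put $a=(X_\sigma u)|_{J_X}$ and $a_1=(X_\sigma u_1)|_{J_X}$. Then $a_1=a-\xi|_{J_X}$. Expanding $\|a_1\|^2$ gives
$$\|\xi|_{J_X}\|^2=\|a_1\|^2-\|a\|^2+2\langle a,v_1|_{J_X}\rangle-2\langle a,v_2|_{J_X}\rangle .$$
The pairs $(u_1,v)$, $(u,v_1)$ and $(u,v_2)$ are typical. By (6), the right-hand side is at most $6\cdot M/12=M/2$.

On $J_Y$ the matrix $X_\sigma$ vanishes, so $v_1=x=v$. Here $(Y_\tau u_2)|_{J_Y}=(Y_\tau u)|_{J_Y}+\xi|_{J_Y}$. The same expansion, with the typical pair $(u_2,v)$, gives $\|\xi|_{J_Y}\|^2\le M/2$. ∎

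### 5.5 Proof of Theorem 1.3

We use the following result.

**Theorem 5.6** ([AMS12, Theorem 2.6]). *For every $\epsilon>0$ there are $\delta'\in(0,1)$ and an integer $C$ such that, for every large even $k$, some graph on $N=C^k$ vertices misses at most $N^{2-\delta'}$ edges and is the edge-disjoint union of at most $N^{1+\epsilon}$ induced matchings.*

*Proof of Theorem 1.3.* By taking $\delta$ small, we may assume that $r$ is large in terms of $\eta$. It suffices to construct a probing system with $|U'|=1$ and $|U|=n_0\le n/2$, with $|t(e)|<r$ for all $e\in\mathcal E$, and with
$$r^{1-\eta}/\alpha\le|I|/n_0\le r,\qquad \alpha\nu\le|I|/10 .$$

Indeed, take $\lfloor n/(2n_0)\rfloor$ disjoint copies of $U$. Take $\lfloor n/2\rfloor$ head vertices in the directed case, and one in the undirected case. Place a copy of the system on every combination of a copy of $U$ and a head vertex. Classes from different copies do not collide, so Lemma 5.2 gives both bounds.

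*The case $r\le n^\delta$.* Put
$$k=\lfloor\log(r-1)\rfloor,\qquad C=\lceil2^{8/\eta}\rceil,\qquad D=\lceil r^{1-\eta}/\alpha\rceil\le r\le2^{k+1}.$$
Two random words in $[C]^k$ agree in more than $\eta k/2$ positions with probability at most $2^kC^{-\eta k/2}\le2^{-3k}$. View a word as a $k$-element subset of $[k]\times[C]$. A union bound gives such subsets $S_1,\dots,S_D$ with pairwise intersections of size at most $\eta k/2$.

Let $U=\{0,1\}^{[k]\times[C]}$. Then $n_0\le r^C\le n/2$ when $\delta\le1/(2C)$. The items are the pairs $(\sigma,u)\in[D]\times U$, with first endpoint $u$. The partition $\mathcal E$ groups them by $\sigma$ and the coordinates of $u$ outside $S_\sigma$. The partition $\mathcal G$ groups them by $\sigma$ and the coordinates inside $S_\sigma$.

Each $t(e)$ has size $2^k<r$. If $e$ and $g$ have the same index, then $t(e)\cap t(g)$ is a single vertex, and it gives a shared item. This proves (∗).

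If their indices are $\sigma\neq\tau$, a nonempty intersection has $2^{|S_\sigma\setminus S_\tau|}\ge2^{(1-\eta/2)k}$ vertices. For fixed $\sigma,\tau$, these intersections partition $U$. Hence $\nu\le D^2n_02^{-(1-\eta/2)k}$. Since $\alpha D\le2r^{1-\eta}$, we obtain
$$\alpha\nu/|I|\le4r^{-\eta/2}\le1/10 .$$

*The case $\alpha\le r^\delta$.* Apply Theorem 5.6 with $\epsilon=\eta/3$ and the largest admissible $N$ satisfying $N^{1+\epsilon}\le r/2$. Then $N=\Omega_\eta(r^{1/(1+\epsilon)})$.

Let $U$ be the set of matchings, so that $n_0\le r/2$. The items are the ordered adjacent pairs $(a,b)$. The first endpoint of an item is the matching containing $ab$. The partition $\mathcal E$ groups items by $a$, and $\mathcal G$ groups them by $b$.

If $ab$ is an edge, then an induced matching that covers both $a$ and $b$ contains $ab$. This proves (∗). Noise comes only from nonadjacent ordered pairs, so $\nu\le3N^{2-\delta'}$, while $|I|\ge N^2/2$. For large $r$,
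$$r^{1-\eta}\le N^{1-\epsilon}/2\le|I|/n_0\le N\le r.$$
Finally, $\alpha\nu/|I|\le6r^\delta N^{-\delta'}\le1/10$ when $\delta$ is small enough. ∎

## A Concentration Inequalities

**Theorem A.1.** *Let $S$ be a sum of independent random variables in $[0,a]$. For every $z>0$,*
$$\Pr\big[|S-\mathbb ES|\ge\tfrac12\mathbb ES+z\big]\le2e^{-z/(6a)}.$$

*Proof.* Put $y=\frac12\mathbb ES+z$. The variance of $S$ is at most $a\,\mathbb ES\le2ay$. Bernstein's inequality bounds the probability by $2\exp\big(-y^2/(4ay+2ay/3)\big)\le2e^{-z/(6a)}$. ∎

**Theorem A.2** (Hoeffding). *Let $S$ be a sum of at most $m$ independent random variables, each lying in an interval of length $a$. For every $z>0$,*
$$\Pr\big[|S-\mathbb ES|\ge z\big]\le2e^{-2z^2/(ma^2)}.$$
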